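\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\hull}[1]{\langle #1\rangle}

\title{When strict monotones imply injective monotones:\\ closed sets, constraint sets and events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when the classes of preorders with strict monotones, injective monotones and countable multi-utilities, which differ in general, coincide for sets ordered by inclusion. We show that the closed subsets of a compact Hausdorff space have a strict monotone if and only if the space is metrizable, in which case they belong to all three classes. The same holds for the closed convex subsets of a compact convex set in a locally convex space. The monotone is arbitrary, whereas the known metrization theorem for Whitney maps assumes that it is continuous. For the closed subsets of a first countable regular space, each of the three conditions is equivalent to the existence of a countable network, and regularity cannot be weakened to the Hausdorff property. The same technique applies to algebras of events. We show that a weakly distributive $\sigma$-complete Boolean algebra with a strict monotone carries a strictly positive continuous submeasure. For countably generated weakly distributive algebras the converse holds, and the three classes coincide again.
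\end{abstract}

\section{Introduction}
\label{intro}

Preordered spaces can be classified by the real-valued monotones they admit. A \emph{strict monotone}, or Richter-Peleg function \cite{richter,peleg}, preserves strict inequalities. An \emph{injective monotone} also assigns different values to incomparable elements, and a \emph{multi-utility} is a family of monotones that determines the preorder. Hack, Braun and Gottwald \cite{hbg} introduced injective monotones and proved
\begin{equation}
\label{hierarchy}
\text{countable multi-utility} \ \Rightarrow \ \text{injective monotone} \ \Rightarrow \ \text{strict monotone}.
\end{equation}
Neither implication can be reversed, even for partial orders with the cardinality of the continuum \cite{hbg,hbg2}. Both can be reversed if there is a countable Debreu upper dense set \cite[Proposition 10]{hbg}, a hypothesis that directly supplies the countably many monotones needed to distinguish incomparable elements. The counterexamples are built for the purpose, and the only inclusion order discussed in \cite{hbg}, the power set of the reals, has no strict monotone at all. This leaves a natural question. \emph{For the usual inclusion orders, such as closed sets, closed convex sets or events, does the mere existence of a strict monotone force that of an injective monotone? If so, what does it say about the underlying space?}

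Here, we answer this question in three settings. In none of them do we assume that the monotone is continuous or measurable.
\begin{itemize}
\item The closed subsets of a compact Hausdorff space have a strict monotone if and only if the space is metrizable. The same is true of the closed convex subsets of a compact convex set in a locally convex space (Propositions \ref{compact} and \ref{metrization}).
\item The closed subsets of a first countable regular space have a strict monotone if and only if the space has a countable network (Proposition \ref{regular}).
\item A countably generated, weakly distributive, $\sigma$-complete Boolean algebra has a strict monotone if and only if it carries a strictly positive continuous submeasure (Proposition \ref{countably generated}). The ``only if'' part does not need countable generation (Proposition \ref{maharam}).
\end{itemize}
In each of the three equivalences, the conditions are also equivalent to the existence of an injective monotone and to that of a countable multi-utility. The first result removes continuity from the theorem that non-metrizable compact spaces have no Whitney map \cite{charatonik}. The third gives a purely ordinal criterion in the problem of von Neumann and Maharam \cite{maharam,bjp}. All three are proved without additional set-theoretic axioms.

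After an example in Section \ref{example}, we prove in Section \ref{lattices} the lemma on complete lattices on which everything rests. We apply it to networks in Section \ref{networks}, where we also show that the three classes differ for non-regular spaces, to compact spaces in Section \ref{compact section}, and to Boolean algebras in Section \ref{events}.

\section{Example: constraint sets and Whitney maps}
\label{example}

The input of the maximum entropy principle is a set $C$ of probability distributions, specified by bounds on the expectations of some random variables. If there are finitely many outcomes and any number of bounds is allowed, the possible inputs are the closed convex subsets of a simplex. They are ordered by inclusion, smaller sets being more informative. The maximal entropy attained on a nonempty $C$ is a monotone for this order. It is not a strict monotone, since it ignores any additional bound that the maximizer already satisfies. A strict monotone is given by
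\begin{equation}
\label{whitney}
w(C) := \sum_{n \geq 0} 2^{-n} \max_{p \in C} \mathbb{E}_p[E_n],
\end{equation}
where $(E_n)_{n\geq 0}$ is dense among the random variables bounded by $1$. The individual maxima in \eqref{whitney} form a countable multi-utility, so injective monotones exist as well.

The same order appears in decision theory, where closed or closed convex sets serve as menus \cite{kreps,dlr}. There, a strict monotone is the utility function of an agent who strictly values every additional option. In topology, continuous strict monotones on the nonempty closed subsets of a space are known, after normalization, as \emph{Whitney maps} \cite{whitney}.

Formula \eqref{whitney} relies on a countable family of test functions, and one may hope to do without such a family on larger spaces. This is impossible for a continuous $w$ on the closed subsets of a compact Hausdorff space. Indeed, $(x,y) \mapsto w(\{x,y\}) - w(\{x\})$ is then a continuous function that vanishes exactly on the diagonal, which implies metrizability (cf.\ \cite{charatonik}). For an arbitrary $w$ this argument gives nothing. The gap matters for \eqref{hierarchy}, since injective monotones are typically discontinuous.

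\section{Strict monotones on complete lattices}
\label{lattices}

All the preorders $(X,\preceq)$ below are partial orders, and $x \prec y$ means $x \preceq y$ and $x \neq y$. A function $f: X \to \R$ is a \emph{monotone} if $x \preceq y$ implies $f(x) \leq f(y)$, and a \emph{strict monotone} if $x \prec y$ implies $f(x)<f(y)$. An \emph{injective monotone} is a monotone that is one-to-one. A family $U$ of monotones is a \emph{multi-utility} if, whenever $\neg(x \preceq y)$, some $u \in U$ satisfies $u(x)>u(y)$. A \emph{utility function} is a multi-utility with one member. The least and greatest elements of a complete lattice are denoted by $\mathbf 0$ and $\mathbf 1$. Countable sets may be finite or empty.

We start with a standard fact, which is proved in Appendix \ref{proof chains}.

\begin{lemma}
\label{chains}
A partial order with a strict monotone has no strictly increasing or strictly decreasing sequence of length $\omega_1$. If it is a complete lattice, then every subset has a countable subset with the same supremum, and one with the same infimum.
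\end{lemma}

Lemma \ref{chains} only uses the restrictions of the monotone to chains, and we will see in Proposition \ref{rubin} that these do not suffice for our purposes. We need the following notion instead.

\begin{definition}[Thresholds]
Let $f$ be a monotone on a complete lattice $X$, let $D \subseteq X$ and let $x,y \in X$. A triple $(a,b,q) \in D \times D \times \Q$ with $a \preceq b$, $a \preceq y$ and $x \preceq b$ is a \emph{threshold for $(x,y)$ in $D$} if every $c \in D$ with $a \preceq c \preceq b$ satisfies
\begin{align}
c \preceq y \ &\Rightarrow \ f(c)<q, \tag{T1}\label{T1}\\
x \preceq c \ &\Rightarrow \ f(c) \geq q. \tag{T2}\label{T2}
\end{align}
\end{definition}

\begin{lemma}
\label{threshold}
Let $f$ be a strict monotone on a complete lattice $X$, and let $D \subseteq X$ contain $\mathbf 0$ and $\mathbf 1$. Then every pair $(x,y)$ in $X$ with $\neg(x \preceq y)$ has a threshold in $D$.
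\end{lemma}

\begin{proof}
Assume that $(x,y)$ has none, and let $(q_n)_{n \geq 0}$ enumerate $\Q$. Starting from $a_0 := \mathbf 0$ and $b_0 := \mathbf 1$, we define $a_n,b_n \in D$ with $a_n \preceq b_n$, $a_n \preceq y$ and $x \preceq b_n$. Since $(a_n,b_n,q_n)$ is not a threshold, some $c \in D$ with $a_n \preceq c \preceq b_n$ violates \eqref{T1} or \eqref{T2}. In the first case we set $(a_{n+1},b_{n+1}) := (c,b_n)$, and otherwise $(a_{n+1},b_{n+1}) := (a_n,c)$. The three inequalities are preserved, $(a_n)$ increases, $(b_n)$ decreases, and
\begin{equation}
\label{decided}
f(a_{n+1}) \geq q_n \quad \text{or} \quad f(b_{n+1})<q_n \qquad \forall n \geq 0.
\end{equation}
Let $a := \sup_n a_n$ and $b := \inf_n b_n$. Then $a \preceq b$, $a \preceq y$ and $x \preceq b$. Moreover, $a \neq b$, as otherwise $x \preceq y$. Hence $f(a)<q_n<f(b)$ for some $n$. This gives $f(a_{n+1})<q_n<f(b_{n+1})$, contradicting \eqref{decided}.
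\end{proof}

The proof is a diagonalization in the spirit of Kurepa's theorem that the well-ordered subsets of $\Q$, ordered by end-extension, admit no strictly increasing map into $\Q$ \cite{kurepa}. Its use lies in the fact that $x$ and $y$ need not belong to $D$. If $D$ is countable, then countably many triples serve all pairs.

We will obtain $D$ by closing off. Suppose that a countable set $D(a,b,q) \subseteq X$ is given for all $a \preceq b$ in $X$ and $q \in \Q$. Starting from $\{\mathbf 0,\mathbf 1\}$ and adding these sets in countably many rounds, we get a countable $D \supseteq \{\mathbf 0, \mathbf 1\}$ that contains $D(a,b,q)$ for all $a \preceq b$ in $D$ and $q \in \Q$. We call such a set $D$ \emph{saturated}.

\section{Relating monotones to networks}
\label{networks}

We treat closed sets and closed convex sets together by specifying which quantities may be constrained.

\begin{definition}[Constraint sets]
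Let $\Hh$ be a nonempty family of real-valued functions on a nonempty set $\Omega$. A \emph{constraint set} is an intersection of any number of sets of the form $\{h \geq r\}$ or $\{h \leq r\}$, where $h \in \Hh$ and $r \in \R$. We write $\C_\Hh$ for the family of constraint sets, ordered by inclusion, and $\hull{S}$ for the smallest constraint set containing $S \subseteq \Omega$.
\end{definition}

Notice that $\C_\Hh$ is a complete lattice with $\mathbf 0 = \emptyset$ and $\mathbf 1 = \Omega$. Infima are intersections, and the supremum of a family is $\hull{S}$, where $S$ is its union. In proofs, we assume without loss of generality that $\Hh = -\Hh$. We denote by $\tau_\Hh$ the coarsest topology that makes every $h \in \Hh$ continuous. Constraint sets are closed in $\tau_\Hh$, and the sets $\{h<r\}$ form a subbase.

A family $\N$ of arbitrary subsets of a topological space is a \emph{network} if, for every open $U$ and $x \in U$, there is $N \in \N$ with $x \in N \subseteq U$. Following Gabriyelyan and K\k{a}kol \cite{gk}, a space has \emph{countable $cn$-character} if every point $z$ has a countable family $\N_z$ of subsets such that
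\[
\bigcup \{N \in \N_z \mid z \in N \subseteq U\}
\]
is a neighborhood of $z$ whenever $U$ is. First countable spaces have this property. So do spaces with a countable network $\N$, as one can take $\N_z := \{N \cup \{z\} \mid N \in \N\}$. By a \emph{Lindel\"of} space we mean one in which every open cover has a countable subcover.

\begin{proposition}
\label{main}
Let $\Omega$ carry the topology $\tau_\Hh$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\C_\Hh$ has a countable multi-utility.
\item $\Omega$ has a countable network.
\item $\C_\Hh$ has a strict monotone, and $\Omega$ is Lindel\"of and has countable $cn$-character.
\end{enumerate}
\end{proposition}

The substance of Proposition \ref{main} is that $(iii)$ implies $(ii)$. The equivalence of $(i)$ and $(ii)$ is a special case of the following elementary fact, whose proof is in Appendix \ref{proof network}.

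\begin{lemma}
\label{network}
Let $\C$ be a family of closed subsets of a topological space $\Omega$. Assume that $\C$ contains $\Omega$, that it is closed under intersections, and that the complements of its members form a subbase. Then $(\C,\subseteq)$ has a countable multi-utility if and only if $\Omega$ has a countable network.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{main}]
By Lemma \ref{network}, $(i)$ and $(ii)$ are equivalent. They imply $(iii)$ by \eqref{hierarchy}, since a space with a countable network is Lindel\"of and has countable $cn$-character.

Assume $(iii)$. Fix a strict monotone $f$ and families $\N_z$ as above. Lemma \ref{chains} has two consequences.
\begin{enumerate}[label=(\alph*)]
\item Every $S \subseteq \Omega$ has a countable subset $S_0$ with $\hull{S_0} = \hull{S}$, because $\hull{S}$ is the supremum of the sets $\hull{\{s\}}$ with $s \in S$.
\item Every constraint set is an intersection of countably many sets $\{h \geq r\}$. Hence its complement is a countable union of closed sets.
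\end{enumerate}

\emph{Construction of a countable family.} Fix $A \subseteq B$ in $\C_\Hh$ and $q \in \Q$. Call a set $S \subseteq B$ \emph{light} if $f(\hull{A \cup S})<q$. Let $Z$ be the set of those $z \in B$ that have no neighborhood $W$ for which $W \cap B$ is covered by countably many light sets, and put
\[
K := \hull{Z} \subseteq B.
\]
By (a), there is a countable $Z_0 \subseteq Z$ with $\hull{Z_0} = K$. By (b), $B \setminus K$ is a countable union of closed subsets of $\Omega$, so it is Lindel\"of. It is also disjoint from $Z$, so each of its points has a neighborhood whose intersection with $B$ is covered by countably many light sets. Therefore $B \setminus K$ is covered by a countable family $\mathcal S$ of light sets. Define
\[
\D(A,B,q) := \{K\} \cup \big\{\hull{A \cup S} \mid S \in \mathcal S\big\} \cup \big\{\hull{A \cup (N \cap B)} \mid z \in Z_0,\ N \in \N_z\big\}.
\]
This family is countable, and all its members, except possibly $K$, lie between $A$ and $B$. Let $\D \subseteq \C_\Hh$ be a countable family that is saturated for this assignment.

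\emph{The family yields a network.} We claim that, for all $x \in \Omega$, $h \in \Hh$ and $r>h(x)$, some member of $\D$ contains $x$ and is contained in $\{h \leq r\}$. Put $Y := \{h \geq r\}$. Since $\hull{\{x\}} \not\subseteq Y$, Lemma \ref{threshold} provides a threshold $(A,B,q)$ for $(\hull{\{x\}},Y)$ in $\D$. In particular, $A \subseteq Y$ and $x \in B$. Let $Z$, $Z_0$, $K$ and $\mathcal S$ be the objects associated with this triple. We have $K \in \D$, and we show that $x \in K \subseteq \{h \leq r\}$.

Suppose that $x \notin K$. Then $x \in S$ for some $S \in \mathcal S$. The set $C := \hull{A \cup S}$ belongs to $\D$, lies between $A$ and $B$, and contains $x$. Since $S$ is light, $f(C)<q$. This contradicts \eqref{T2}.

Suppose that $K \not\subseteq \{h \leq r\}$. As $\{h \leq r\}$ is a constraint set and $K = \hull{Z_0}$, there is $z \in Z_0$ with $h(z)>r$. Then $Y$ is a neighborhood of $z$, so the sets $N \in \N_z$ with $N \subseteq Y$ cover a neighborhood $W$ of $z$. For each such $N$, the set $\hull{A \cup (N \cap B)}$ belongs to $\D$, lies between $A$ and $B$, and is contained in $Y$. By \eqref{T1}, $N \cap B$ is light. Hence $W \cap B$ is covered by countably many light sets, contradicting $z \in Z$.

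This proves the claim. Now let $U$ be open and $x \in U$. There are $h_1,\dots,h_k \in \Hh$ and $r_i>h_i(x)$ such that $\bigcap_i \{h_i \leq r_i\} \subseteq U$. By the claim, the finite intersections of members of $\D$ form a countable network.
\end{proof}

For the lattice of all closed sets, the Lindel\"of property comes for free.

\begin{proposition}
\label{regular}
Let $\Omega$ be a regular space with countable $cn$-character, for example a first countable regular space. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The closed subsets of $\Omega$ have a strict monotone.
\item The closed subsets of $\Omega$ have an injective monotone.
\item The closed subsets of $\Omega$ have a countable multi-utility.
\item $\Omega$ has a countable network.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{network} and \eqref{hierarchy}, it suffices to show that $(i)$ implies $(iv)$. By Lemma \ref{chains}, every family of closed sets has a countable subfamily with the same intersection, so $\Omega$ is Lindel\"of. A regular Lindel\"of space is normal \cite{engelking}, and thus completely regular. Hence, if $\Hh$ is the family of all continuous real-valued functions on $\Omega$, then $\tau_\Hh$ is the given topology and $\C_\Hh$ is the lattice of closed sets. Now Proposition \ref{main} applies.
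\end{proof}

Thus, an arbitrary regular space has a countable network if and only if it has countable $cn$-character and its closed sets have a strict monotone. Without regularity, the three classes in \eqref{hierarchy} are different even among lattices of closed sets.

\begin{proposition}~
\label{examples}
\begin{enumerate}[label=(\roman*)]
\item There is a first countable Hausdorff space whose closed sets have an injective monotone and no countable multi-utility.
\item There is a compact $T_1$ space whose closed sets have a strict monotone and no injective monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ The space is constructed in Appendix \ref{hausdorff}.

$(ii)$ Give $\Omega := \mathcal P(\R)$ the cofinite topology. A strict monotone is defined by $f(F) := -2^{-|F|}$ for finite $F$ and $f(\Omega) := 0$. There are more closed sets than real numbers, so no monotone is injective.
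\end{proof}

Part $(i)$ shows that the separation in \cite[Proposition 8]{hbg} already occurs among complete distributive lattices.

\section{Relating monotones to metrizability}
\label{compact section}

On a compact space, all the topological hypotheses of Proposition \ref{main} follow from the existence of the monotone.

\begin{proposition}
\label{compact}
Let $\Hh$ be a nonempty family of continuous real-valued functions on a nonempty compact space $\Omega$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\C_\Hh$ has a strict monotone.
\item $\C_\Hh$ has an injective monotone.
\item $\C_\Hh$ has a countable multi-utility.
\item $\C_\Hh$ has a strict monotone that is continuous in the Vietoris topology.
\item $\Hh$ is separable in the uniform norm.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $(i)$, and consider $\Omega$ with the topology $\tau_\Hh$, which is compact. We first show that it is first countable. For $x \in \Omega$, we have
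\[
\hull{\{x\}} = \{y \in \Omega \mid h(y) = h(x) \ \forall h \in \Hh\},
\]
so every open set containing $x$ contains $\hull{\{x\}}$. By Lemma \ref{chains}, we can write $\hull{\{x\}} = \bigcap_{n \geq 1} \{h_n \geq r_n\}$ with $h_n \in \Hh$. The sets $F_m := \bigcap_{n \leq m}\{h_n \geq r_n - 1/m\}$ are closed neighborhoods of $x$ that decrease to $\hull{\{x\}}$. By compactness, every open set containing $x$ contains some $F_m$.

Proposition \ref{main} now yields a countable network for $\tau_\Hh$. The image $\Omega'$ of the map $\Omega \to \R^\Hh$, $x \mapsto (h(x))_{h \in \Hh}$, is therefore a compact Hausdorff space with a countable network. Such a space is metrizable \cite[Theorem 3.1.19]{engelking}, so $C(\Omega')$ is separable. Since $\Hh$ embeds isometrically into $C(\Omega')$ as the family of coordinate functions, $(v)$ follows.

Assume $(v)$, and let $(g_n)_{n \geq 0}$ be dense in $\Hh = -\Hh$. Define the monotones $u_n(C) := \max_C g_n$ for $C \neq \emptyset$ and $u_n(\emptyset) := -1-\|g_n\|$. If $C' \neq \emptyset$ and $x \in C \setminus C'$, then $h(x)>\max_{C'} h$ for some $h \in \Hh$, and hence $u_n(C)>u_n(C')$ for any $g_n$ close enough to $h$. If $C' = \emptyset \neq C$, this inequality holds for all $n$. Thus $(u_n)_{n \geq 0}$ is a multi-utility, which gives $(iii)$. Each $u_n$ is continuous in the Vietoris topology, so $\sum_n 2^{-n}u_n/(1+\|g_n\|)$ is a continuous strict monotone, which gives $(iv)$. The remaining implications are trivial or contained in \eqref{hierarchy}.
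\end{proof}

Different choices of $\Hh$ give the following criteria, the last of which concerns the example in Section \ref{example}.

\begin{proposition}
\label{metrization}
In each of the following statements, ``strict monotone'' may be replaced by ``injective monotone'' or by ``countable multi-utility''.
\begin{enumerate}[label=(\roman*)]
\item A compact Hausdorff space is metrizable if and only if its closed subsets have a strict monotone.
\item A compact convex subset of a Hausdorff locally convex space is metrizable if and only if its closed convex subsets have a strict monotone.
\item An algebra of sets $\mathcal A$ is countable if and only if the sets of finitely additive probabilities on $\mathcal A$ that are defined by non-strict bounds on the probabilities of events have a strict monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Proposition \ref{compact}. For $(i)$, let $\Hh$ consist of all continuous functions. For $(ii)$, let it consist of the restrictions of the continuous linear functionals. By Urysohn's lemma and the Hahn-Banach theorem, respectively, $\C_\Hh$ is the stated family and $\Hh$ separates points. If $\Hh$ is separable, a dense sequence in it embeds the space into $\R^{\mathbb N}$. Conversely, the continuous functions on a compact metrizable space form a separable metric space.

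For $(iii)$, the finitely additive probabilities form a compact subset of $[0,1]^{\mathcal A}$. Let $\Hh$ consist of the maps $p \mapsto p(E)$ with $E \in \mathcal A$. Evaluating at Dirac measures shows that the maps of two different events are at distance $1$. Hence $\Hh$ is separable if and only if $\mathcal A$ is countable.
\end{proof}

The usual way to exclude a strict monotone is to exhibit a chain without a utility function, such as $\omega_1$ or the lexicographic plane \cite{beardon}. Proposition \ref{metrization} cannot be proved in this way, as the next statement shows. It is the only result in which we use an additional axiom, Jensen's principle $\diamondsuit$.

\begin{proposition}
\label{rubin}
Assume $\diamondsuit$. There is a compact Hausdorff space whose closed sets have no strict monotone, although every chain of closed sets has a utility function.
\end{proposition}

\begin{proof}
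Under $\diamondsuit$, Rubin \cite{rubin} constructed an uncountable Boolean algebra in which every uncountable subset contains three distinct elements $a,b,c$ with $a \wedge b = c$. Its Stone space is not metrizable, so the closed sets have no strict monotone by Proposition \ref{metrization}.

Let $\mathcal L$ be a chain of closed sets. For a clopen set $a$, consider the initial segment $\mathcal L_a := \{F \in \mathcal L \mid F \subseteq a\}$. Since initial segments are nested, $\mathcal L_{a \cap b} = \mathcal L_a \cap \mathcal L_b$ equals $\mathcal L_a$ or $\mathcal L_b$. If there were uncountably many different segments $\mathcal L_a$, choosing one $a$ for each would contradict Rubin's property. We can thus list them as $(\mathcal L_{a_n})_{n \geq 0}$. If $F \subsetneq G$ in $\mathcal L$, then some clopen set contains $F$ but not $G$. Hence $F \mapsto \sum \{2^{-n} \mid F \not\subseteq a_n\}$ is a utility function on $\mathcal L$.
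\end{proof}

\section{Relating monotones to submeasures}
\label{events}

We now turn to events, that is, to a $\sigma$-complete Boolean algebra $\B$. A \emph{null sequence} is a decreasing sequence in $\B$ with infimum $\mathbf 0$. A \emph{continuous submeasure} is a monotone $\nu: \B \to [0,\infty)$ that satisfies $\nu(x \vee y) \leq \nu(x)+\nu(y)$ and tends to $0$ along every null sequence. It is \emph{strictly positive} if it vanishes only at $\mathbf 0$, and $\B$ is a \emph{Maharam algebra} if it carries a strictly positive continuous submeasure.

We call $\B$ \emph{weakly distributive} if, for every countable family of null sequences and every $w \neq \mathbf 0$, some $x$ with $\mathbf 0 \prec x \preceq w$ is disjoint from at least one term of each sequence. This is the usual definition, with a countable partition of unity replaced by the sequence of its tails. We say that $\B$ is \emph{ccc} if every family of pairwise disjoint nonzero elements is countable. Maharam algebras are weakly distributive and ccc, and it is consistent that the converse fails (see \cite{bjp}). The converse does hold if ccc is strengthened to the existence of a strict monotone.

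\begin{proposition}
\label{maharam}
A weakly distributive $\sigma$-complete Boolean algebra with a strict monotone is a Maharam algebra.
\end{proposition}

For the proof, we need the \emph{order sequential topology}. A sequence $(z_k)$ \emph{converges algebraically} to $z$ if there is a null sequence $(e_k)$ with $z_k \mathbin{\triangle} z \preceq e_k$ for all $k$. A set is closed if it contains the algebraic limits of its sequences. We write $\B|d$ for the algebra of the elements below $d$, and we use the following known facts.

\begin{lemma}
\label{known}
Let $\B$ be a complete ccc Boolean algebra.
\begin{enumerate}[label=(\roman*)]
\item \textup{(Balcar, Jech and Paz\'ak \cite[Decomposition Theorem]{bjp})} There is $d \in \B$ such that $\B|(\mathbf 1 \setminus d)$ is a Maharam algebra and every nonempty open subset of $\B|d$ is dense in $\B|d$.
\item \textup{(Balcar, G\l\'owczy\'nski and Jech \cite{bgj}; see also \cite[Section 1]{bjp})} If $\B$ is weakly distributive, then every point in the closure of a set is the algebraic limit of a sequence in that set.
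\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{maharam}]
Let $f$ be a strict monotone on $\B$. Given $\omega_1$ pairwise disjoint nonzero elements, the suprema of their countable initial segments would contradict Lemma \ref{chains}. Thus $\B$ is ccc and, being $\sigma$-complete, it is complete. It suffices to show that $d = \mathbf 0$ in Lemma \ref{known}$(i)$. Suppose not. Since $\B|d$ inherits the hypotheses, we may assume that $\B$ has more than one element and that all its nonempty open subsets are dense.

We claim that, for all $a \preceq b$ in $\B$ and $q \in \Q$, there is a null sequence $(e_k)$ for which one of the following holds:
\begin{align}
f\big(a \vee (b \wedge e_k)\big) &\geq q \qquad \forall k, \label{up}\\
f\big(a \vee (b \setminus e_k)\big) &< q \qquad \forall k. \label{down}
\end{align}
To see this, consider the monotone $g(z) := f(a \vee (b \wedge z))$ on $\B$. If $\mathbf 0$ is in the closure of $\{g \geq q\}$, then Lemma \ref{known}$(ii)$ gives elements $z_k$ with $g(z_k) \geq q$ and a null sequence $(e_k)$ with $z_k \preceq e_k$. This yields \eqref{up}. Otherwise, $\{g<q\}$ contains a nonempty open set, so it is dense and $\mathbf 1$ is in its closure. Lemma \ref{known}$(ii)$ then gives elements $z_k$ with $g(z_k)<q$ and a null sequence $(e_k)$ with $\mathbf 1 \setminus e_k \preceq z_k$. This yields \eqref{down} and proves the claim.

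Fix such a sequence for each triple $(a,b,q)$. Let $D(a,b,q)$ consist of the elements $a \vee (b \wedge e_k)$ and $a \vee (b \setminus e_k)$, all of which lie between $a$ and $b$, and let $D$ be a countable saturated set. Only countably many null sequences are attached to triples with $a,b \in D$. By weak distributivity, some $x \neq \mathbf 0$ is disjoint from a term of each of them. Put $y := \mathbf 1 \setminus x$, so that $\neg(x \preceq y)$.

By Lemma \ref{threshold}, there is a threshold $(a,b,q)$ for $(x,y)$ in $D$. Let $(e_k)$ be its null sequence, and choose $k$ with $e_k \preceq y$. Since $a \preceq y$ and $x \preceq b$, we have
\[
a \vee (b \wedge e_k) \preceq y \qquad \text{and} \qquad x \preceq a \vee (b \setminus e_k).
\]
Thus \eqref{up} contradicts \eqref{T1}, while \eqref{down} contradicts \eqref{T2}.
\end{proof}

We say that $\B$ is \emph{countably generated} if it is the smallest subalgebra that contains some given countable set and is closed under countable suprema. An example is the Borel $\sigma$-algebra of a separable metric space modulo any $\sigma$-ideal. For such algebras, Proposition \ref{maharam} becomes a characterization.

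\begin{proposition}
\label{countably generated}
Let $\B$ be a countably generated, weakly distributive, $\sigma$-complete Boolean algebra. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\B$ has a strict monotone.
\item $\B$ has an injective monotone.
\item $\B$ has a countable multi-utility.
\item $\B$ carries a continuous submeasure that is a strict monotone.
\item $\B$ is a Maharam algebra.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{hierarchy} and Proposition \ref{maharam}, it suffices to derive $(iii)$ and $(iv)$ from $(v)$. Let $\nu$ be a strictly positive continuous submeasure. The Boolean operations are continuous in the metric $\nu(x \mathbin{\triangle} y)$, and increasing sequences converge to their suprema. Hence the closure of the countable subalgebra spanned by the generators is a subalgebra that is closed under countable suprema, and so it equals $\B$.

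Let $(d_n)_{n \geq 0}$ be dense in this metric, and define the continuous submeasures $u_n(x) := \nu(x \setminus d_n)$. If $\neg(x \preceq y)$, put $\delta := \nu(x \setminus y)>0$ and choose $n$ with $\nu(y \mathbin{\triangle} d_n)<\delta/2$. Then
\[
u_n(y)<\delta/2<\nu(x \setminus y) - \nu(d_n \setminus y) \leq u_n(x).
\]
Thus $(u_n)_{n \geq 0}$ is a multi-utility, and $\sum_n 2^{-n}u_n$ satisfies $(iv)$.
\end{proof}

Both hypotheses are needed. The measure algebra of $\{0,1\}^{\mathcal P(\R)}$ is weakly distributive and its measure is a strict monotone, but it has too many elements for an injective monotone. The algebra of regular open subsets of $\R$ is countably generated, and the indicator functions of the families $\{x \mid I \subseteq x\}$, for rational open intervals $I$, form a countable multi-utility. However, it is not weakly distributive, and hence not a Maharam algebra.

\section{Discussion}
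\label{discussion}

We have shown that the classification \eqref{hierarchy} collapses for several of the standard inclusion orders, and we have identified the resulting class in each case. Unlike in \cite[Proposition 10]{hbg}, no countable dense subset of the order is assumed. In the topological results, the countable family is extracted from the strict monotone itself. Table \ref{summary} gives an overview.

\begin{table}[t]
\caption{Existence of monotones for inclusion orders.}
\label{summary}
\begin{center}
\begin{tabular}{p{6.2cm} p{5.0cm}}
\hline\noalign{\smallskip}
Order & The three conditions in \eqref{hierarchy} \\
\hline\noalign{\smallskip}
Closed subsets of a compact Hausdorff space & Equivalent to metrizability \\[2pt]
Closed convex subsets of a compact convex set in a locally convex space & Equivalent to metrizability \\[2pt]
Closed subsets of a first countable regular space & Equivalent to having a countable network \\[2pt]
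Countably generated, weakly distributive, $\sigma$-complete Boolean algebra & Equivalent to being a Maharam algebra \\[2pt]
Closed subsets of a $T_1$ space & Pairwise inequivalent \\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Monotones and continuity.} For a total preorder with its order topology, Debreu's gap lemma \cite{debreu} shows that a continuous utility function exists as soon as any utility function does. Propositions \ref{compact} and \ref{countably generated} are statements of the same kind for orders that are far from total. The construction of the continuous monotone in Proposition \ref{compact} is essentially Whitney's \cite{whitney}. The closest earlier converse that we know is the theorem of J.~J. and W.~J.~Charatonik \cite{charatonik}, which excludes continuous Whitney maps on the closed subsets of a non-metrizable compact Hausdorff space. To our knowledge, the case of arbitrary strict monotones has not been considered before.

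\paragraph{Chains of closed sets.} Utility functions on chains of closed sets underlie the theory of upper semicontinuous representations of total preorders \cite{bosiherden}. Chains also appear in a theorem of Gruenhage \cite{gruenhage}. Under the Proper Forcing Axiom, a cometrizable space has a countable network unless it contains an uncountable discrete subspace or an uncountable subspace of the Sorgenfrey line. Either subspace produces a chain of closed sets without a utility function. Under that axiom, the conclusion of Proposition \ref{regular} therefore follows from \cite{gruenhage} for cometrizable spaces, a class that contains no non-metrizable compact space. Our results need neither the axiom nor cometrizability, and Proposition \ref{rubin} shows that they use more than chains.

\paragraph{The problem of von Neumann and Maharam.} Several conditions are known to make a weakly distributive complete Boolean algebra a Maharam algebra \cite{jech}. A strictly positive finitely additive measure even yields a countably additive one \cite{kelley}. Todorcevic \cite{todorcevic} showed that it suffices for the nonzero elements to be covered by countably many sets without infinite disjoint subfamilies. Under the P-ideal dichotomy, ccc is enough \cite{bjp,velickovic}. Todorcevic's criterion does not apply directly to a strict monotone $f$, because the sets $\{f \geq q\}$ may contain infinite disjoint families. In Proposition \ref{maharam}, the topological dichotomy is taken from \cite{bjp}, and our contribution is to rule out its second alternative by means of thresholds. The conclusion cannot be improved to a measure: Talagrand's algebra \cite{talagrand} is a countably generated Maharam algebra that is not a measure algebra, and it has an injective monotone by Proposition \ref{countably generated}.

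\paragraph{Open questions.} We do not know whether Proposition \ref{regular} holds for all regular spaces. A counterexample would have to have uncountable $cn$-character. For Hausdorff spaces, Proposition \ref{examples} separates injective monotones from countable multi-utilities, but we do not know whether the closed sets can have a strict monotone and no injective one. Finally, we leave open whether every Maharam algebra has a strict monotone, which is the converse of Proposition \ref{maharam} without countable generation.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{chains}}
\label{proof chains}

If $(x_\alpha)_{\alpha<\omega_1}$ is strictly increasing and $f$ is a strict monotone, then the intervals $(f(x_\alpha),f(x_{\alpha+1}))$ are uncountably many, nonempty and pairwise disjoint, which is impossible in $\R$. Now suppose that no countable subset of $S$ has the same supremum as $S$. Then we can recursively choose $s_\alpha \in S$, for $\alpha<\omega_1$, such that $s_\alpha$ is not below $x_\alpha := \sup_{\beta<\alpha} s_\beta$. The sequence $(x_\alpha)_{\alpha<\omega_1}$ is strictly increasing, a contradiction. The statements about decreasing sequences and infima follow by reversing the order and replacing $f$ with $-f$.

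\subsection{Proof of Lemma \ref{network}}
\label{proof network}

Let $\N$ be a countable network. For $N \in \N$, let $u_N(C) := 1$ if $C$ meets $N$ and $u_N(C) := 0$ otherwise. These functions are monotones. If $x \in C \setminus C'$, then some $N \in \N$ satisfies $x \in N \subseteq \Omega \setminus C'$, so $u_N(C)>u_N(C')$. Hence they form a multi-utility.

Conversely, let $(u_n)_{n \geq 0}$ be a multi-utility, and let $C_x$ be the smallest member of $\C$ containing $x$. For $q \in \Q$, put $N_{n,q} := \{x \in \Omega \mid u_n(C_x)>q\}$. If $C \in \C$ and $x \notin C$, there are $n$ and $q$ with $u_n(C_x)>q>u_n(C)$. Every $y \in C$ satisfies $C_y \subseteq C$, and thus $u_n(C_y)<q$. Therefore $x \in N_{n,q} \subseteq \Omega \setminus C$. Since the sets $\Omega \setminus C$ form a subbase, the finite intersections of the sets $N_{n,q}$ form a countable network.

\subsection{Proof of Proposition \ref{examples}$(i)$}
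\label{hausdorff}

\emph{The space.} Let $\Omega := \R^{\mathbb N}$, let $\rho$ be the product topology, and fix a bijection $\varphi: \R \to \Omega$. For $x = (x_k)_{k \geq 0} \in \Omega$, write $[x|k]$ for the set of sequences that agree with $x$ in the coordinates $j<k$, and define
\[
S_x := \{\varphi(x_k) \mid k \geq 0 \text{ and } \varphi(x_k) \in [x|k]\} \setminus \{x\}.
\]
Every $\rho$-neighborhood of $x$ contains all but finitely many points of $S_x$. Hence $S_x \cup \{x\}$ is $\rho$-closed, and $S_x$ has no $\rho$-accumulation point other than $x$.

Let $\tau$ consist of the sets $U$ such that every $x \in U$ has a $\rho$-neighborhood $W$ with $W \setminus S_x \subseteq U$. This is a topology finer than $\rho$, so it is Hausdorff. If $W$ is $\rho$-open and contains $x$, then $W \setminus S_x$ is $\tau$-open, because $W \setminus (S_x \cup \{x\})$ is $\rho$-open. These sets form a neighborhood base at $x$, so $\tau$ is first countable.

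\emph{There is an injective monotone.} Denote by $F'$ the set of $\rho$-accumulation points of $F$. For $W$ in a countable base of $\rho$, consider the following increasing families of $\tau$-closed sets:
\[
\mathcal A_W := \{F \mid F \cap W \neq \emptyset\}, \qquad \mathcal B_W := \{F \mid F \cap F' \cap W \neq \emptyset\}.
\]
We show that, for any two different $\tau$-closed sets $F$ and $G$, one of these families contains exactly one of them. Say $x \in G \setminus F$. If the $\rho$-closures of $F$ and $G$ differ, then some $\mathcal A_W$ works. Otherwise, $F' = G'$ and $x \in F'$. Since $F$ is $\tau$-closed, there is a basic set $W \ni x$ with $F \cap W \subseteq S_x$, and so $F' \cap W = \{x\}$. Then $G \in \mathcal B_W$ and $F \notin \mathcal B_W$. If $(\chi_n)_{n \geq 0}$ lists the indicator functions of all these families, then $\sum_n 3^{-n}\chi_n$ is an injective monotone, as in \cite[Lemma 3]{hbg}.

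\emph{There is no countable multi-utility.} By Lemma \ref{network}, it suffices to show that no sequence $(N_i)_{i \geq 0}$ of subsets of $\Omega$ is a network for $\tau$. We define a point $x$ two coordinates at a time. Suppose that $x_j$ has been chosen for all $j<2i$, which determines $[x|2i]$. If $N_i \cap [x|2i] = \emptyset$, put $x_{2i} := x_{2i+1} := 0$. Otherwise, pick $y$ in this intersection and put
\[
x_{2i} := \varphi^{-1}(y), \qquad x_{2i+1} := y_{2i+1}+1.
\]
In the second case, $\varphi(x_{2i}) = y \in [x|2i]$ and $y \neq x$, so $y \in N_i \cap S_x$. The second case occurs for every $i$ with $x \in N_i$. Hence no $N_i$ satisfies $x \in N_i \subseteq \Omega \setminus S_x$, although $\Omega \setminus S_x$ is a $\tau$-open set containing $x$.

\end{document}
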